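# Deadlock-Freeness without Causality in Non-Sequential Stochastic Control: A Characterization and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized control system is non-sequential when the order in which its decision makers act depends on chance and on earlier actions. Teneketzis asked whether every deadlock-free (equivalently, causally implementable) system is causal in the sense of Witsenhausen. We answer this question for standard Borel action and measurement spaces and an arbitrary sample space. The implication holds for all such systems if and only if each random well-ordering of $\mathbb N$ on the sample space has its order types bounded by a countable ordinal. Thus it holds on analytic sample spaces. It fails, already with three decision makers, on every non-Borel coanalytic space and on $[0,1]$ with the Lebesgue $\sigma$-field.

We also quantify the failure. Consider the number of imaginary agents needed to run a deadlock-free system of $N$ decision makers sequentially, by a measurable rule that is correct for every policy and every sample point. In the worst case this number is $N$ if the boundedness condition holds. Otherwise it lies between $\binom N2+1$ and $\binom{N+1}2$, and both ends are attained. For a fixed prior, the failure of causality can always be confined to one null set, independent of the policy.

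## 1. Introduction

In a stochastic team, several decision makers (DMs) with different measurements seek to minimize one cost. When their order of play is not fixed in advance, one has to ask whether the team can be run at all, since each DM may be waiting for a measurement that depends on the action of another.

Two conditions exclude this. Witsenhausen's *Causality* (Property C) [12] requires an umpire who, given the sample point and the actions taken so far, measurably names the next DM and its measurement. *Causal Implementability* (Property CI), due to Andersland and Teneketzis [2], asks only that each outcome have some order in which no measurement depends on an action not yet taken. They proved that CI is equivalent to *Deadlock-Freeness* (Property DF), that C implies CI, and that the converse holds for countable spaces. Teneketzis [11] left the converse for general spaces open. Countable models are also the setting of later work on Property C, such as [7].

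The closest earlier work is that of Mrani-Zentar, Simpson and Yüksel [10]. They consider standard Borel action and measurement spaces over an arbitrary sample space $(\Omega,\mathcal F)$. They represent a causal system by $N$ *imaginary* DMs acting in a fixed order, and they use this representation to obtain a static reduction. They also show that a $\sigma$-field version of CI implies C. That version assumes that each measurement is a measurable function of the past, and they derive it from the original CI for countable spaces (see Remark 2.1). It remains to determine when the absence of deadlock produces this measurability, and what becomes of the imaginary representation when it does not.

In this paper we settle both questions in the model of [10].

**Contributions.**

(i) We characterize the sample spaces on which CI implies C by a boundedness condition, which we call Property B. Three DMs suffice to detect its failure (Theorem 2.2), and two do not (Remark 3.1). The answer to Teneketzis' question is therefore positive for standard Borel sample spaces and negative in general. On every probability space, CI implies C outside one null set (Theorem 2.3).

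(ii) We show that the worst-case number of imaginary DMs in an exact, policy-independent representation is $N$ under Property B, and between $\binom N2+1$ and $\binom{N+1}2$ otherwise (Theorem 3.2). All three values occur for $\sigma$-fields on the unit square (Example 4.1).

(iii) We show that the equivalence gives no control on the complexity of the umpire. For every countable ordinal $\xi\ge1$, there is a causal system with no randomness, Polish action spaces and finite measurement spaces for which an umpire of Borel class $\xi$ needs at least $\binom N2+1$ imaginary DMs (Theorem 3.1).

Several ingredients are borrowed. The positive results rest on the classical separation and boundedness theorems for analytic sets [8]. That consequences of separation can fail on coanalytic spaces is known from the theory of Blackwell spaces [9]. The lower bound uses the description of Borel sets by terminating games [4], and the fact that a product-measurable set has sections of bounded Borel class [3]. We combine these with an adversary argument, run simultaneously against all umpires of a given class. The upper bound adapts the certificate argument from decision tree complexity [5, 6], which was applied to finite non-causal processes in [1].

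## 2. Causality and Deadlock-Freeness on General Sample Spaces

### 2.1 The intrinsic model

A *system* on a nonempty measurable space $(\Omega,\mathcal F)$ consists of:

1. A finite number $N$ of DMs.
2. Nonempty standard Borel action spaces $\mathbb U^i$ and measurement spaces $\mathbb Y^i$. We write $\mathbb U=\prod_i\mathbb U^i$ and $H=\Omega\times\mathbb U$.
3. Measurable measurement functions $\eta^i:H\to\mathbb Y^i$. We write $\mathscr J^i=\sigma(\eta^i)$.

A *policy* is a tuple $\gamma$ of Borel maps $\gamma^i:\mathbb Y^i\to\mathbb U^i$. Its closed-loop equations are

$$u^i=\gamma^i(\eta^i(\omega,\mathbf u)),\qquad i=1,\dots,N.\tag{1}$$

The properties below do not involve a prior, and we introduce one only where it is needed. For a set $K$ of DMs, we write $u^K=(u^i)_{i\in K}$ and $\mathbb U^K=\prod_{i\in K}\mathbb U^i$. We fix a default action for each DM.

### 2.2 Causality and causal implementability

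Let $S_k$ be the set of sequences of $k$ distinct DMs. For $r\in S_k$, let $\mathscr F(r)$ be the $\sigma$-field on $H$ generated by $\omega,u^{r_1},\dots,u^{r_k}$. An *ordering function* is a map $\psi=(s_1,\dots,s_N):H\to S_N$. Given $\psi$, put $H_r=\{(s_1,\dots,s_k)=r\}$, with $H_\varnothing=H$.

**Definition 2.1** (Causality [12]). A system has *Property C* if some ordering function satisfies

$$E\cap H_{(r,i)}\in\mathscr F(r)\qquad\text{for all }0\le k<N,\ (r,i)\in S_{k+1},\ E\in\mathscr J^i.\tag{2}$$

For $i\notin K$, say that DM $i$ is *ready* at $(\omega,u^K)$ if $\eta^i(\omega,\cdot)$ is constant on $\{\mathbf v\in\mathbb U:v^K=u^K\}$. Equivalently, no set of $\mathscr J^i$ splits this fibre.

**Definition 2.2** (Causal Implementability [2, Definition 2]). A system has *Property CI* if for each $(\omega,\mathbf u)\in H$ there is $s\in S_N$ such that, for every $k$, DM $s_k$ is ready at $(\omega,u^{\{s_1,\dots,s_{k-1}\}})$.

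Property DF requires that, for each policy and each $\omega$, the DMs can be ordered so that no action depends on itself or on a later action.

**Theorem 2.1** ([2, Theorems 1 and 2]). $\mathrm C\Rightarrow\mathrm{CI}\iff\mathrm{DF}$.

We work with CI throughout and use the following elementary facts. The solvability statement in (iii) is known from [2].

**Lemma 2.1.**

*(i) Property CI holds if and only if, for every proper subset $K$ of the DMs and every $(\omega,u^K)$, some DM outside $K$ is ready at $(\omega,u^K)$.*

*(ii) Under CI, for every $\omega$ and all $\mathbf u\ne\mathbf v$ there is an $i$ with $u^i\ne v^i$ and $\eta^i(\omega,\mathbf u)=\eta^i(\omega,\mathbf v)$.*

*(iii) Under CI, the equations (1) have a unique solution $M^\gamma(\omega)$. It is the $N$th iterate of $\Phi(\mathbf v)=(\gamma^i(\eta^i(\omega,\mathbf v)))_i$ from any starting point.*

**Proof.** (i) Under CI, extend $u^K$ to $\mathbf u$ and take the first DM outside $K$ in an ordering for $(\omega,\mathbf u)$. Its predecessors lie in $K$, so it is ready. Conversely, build an ordering by repeatedly appending a ready DM.

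(ii) Take the first DM, in an ordering for $(\omega,\mathbf u)$, at which $\mathbf u$ and $\mathbf v$ differ.

(iii) Using (i), successively choose a ready DM $s_k$ and let $u^{s_k}$ be the response of $\gamma^{s_k}$ to its measurement. This gives a solution $\mathbf u$. If $\mathbf v$ agrees with $\mathbf u$ at $s_1,\dots,s_{k-1}$, then $\Phi(\mathbf v)$ agrees with $\mathbf u$ at $s_1,\dots,s_k$. Hence $\Phi^N\equiv\mathbf u$, which also gives uniqueness. $\diamond$

### 2.3 Sequential models with imaginary decision makers

Form the disjoint unions

$$\bar{\mathbb Y}=\{(i,y):y\in\mathbb Y^i\},\qquad\bar{\mathbb U}=\{(i,u):u\in\mathbb U^i\}.$$

Given $\psi$, the $k$th imaginary DM of [10] has measurement $\bar y^k=(s_k,\eta^{s_k}(\omega,\mathbf u))$ and action $\bar u^k=(s_k,u^{s_k})$.

**Lemma 2.2.** *An ordering function satisfies (2) if and only if there are measurable maps $q_k:\Omega\times(\bar{\mathbb U})^{k-1}\to\bar{\mathbb Y}$ such that, on $H$,*

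$$\bar y^k=q_k(\omega,\bar u^1,\dots,\bar u^{k-1}),\qquad k=1,\dots,N.\tag{3}$$

**Proof.** The history $(\omega,\bar u^1,\dots,\bar u^k)$ identifies the cell $H_r$, $r\in S_k$. On that cell it consists of the coordinates generating $\mathscr F(r)$. By the Doob–Dynkin lemma, $q_{k+1}$ therefore exists exactly when each set $E\cap H_{(r,i)}$ has the form $H_r\cap F$ with $F\in\mathscr F(r)$.

Condition (2) implies this, since $H_{(r,i)}\subseteq H_r$. For the converse, use induction on $k$. Condition (2) at the previous stage, with $E=H$, gives $H_r\in\mathscr F(r)$, and hence $H_r\cap F\in\mathscr F(r)$. $\diamond$

**Remark 2.1.** Condition (3) is the form of Property C used in [10]. The version of CI used there asks that the $k$th measurement be a measurable function of $\omega$ and the first $k-1$ actions. When the measurement spaces are disjoint, as in the proof of [10, Theorem 2.2], that measurement reveals $s_k$. Measurability of the ordering is then part of the hypothesis. Definition 2.2 and Property DF make no such requirement.

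We now allow more than $N$ imaginary DMs.

**Definition 2.3.** A *sequential representation of length $L$* of a system with Property CI consists of measurable maps

$$q_t:\Omega\times(\bar{\mathbb U})^{t-1}\to\bar{\mathbb Y}\quad(1\le t\le L),\qquad d:\Omega\times(\bar{\mathbb U})^L\to\mathbb U$$

with the following property. For every policy $\gamma$ and every $\omega$, the recursion

$$(i_t,y_t)=q_t(\omega,\bar u^1,\dots,\bar u^{t-1}),\qquad\bar u^t=(i_t,\gamma^{i_t}(y_t))$$

gives $d(\omega,\bar u^1,\dots,\bar u^L)=M^\gamma(\omega)$. We say that the $t$th imaginary DM *consults* the pair $(i_t,y_t)$.

The maps do not depend on the policy. They may consult a DM several times, also at measurements that it will not receive. A representation can always be lengthened by adding constant maps $q_t$.

Property C gives a representation of length $N$: apply (3) at $(\omega,M^\gamma(\omega))$, and let $d$ sort the actions by the identity of their DMs.

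We denote by $\ell_\Omega(N)$ the least $L$ such that every $N$-DM system on $(\Omega,\mathcal F)$ with Property CI has a representation of length $L$. We have $\ell_\Omega(N)\ge N$, since with constant measurements and binary actions every DM must be consulted.

### 2.4 A boundedness property of the sample space

Let $X=\{0,1\}^{\mathbb N}$. Let $\mathrm{LO}\subseteq\{0,1\}^{\mathbb N\times\mathbb N}$ be the compact space of strict linear orders of $\mathbb N$, and let $\mathrm{WO}$ be the subset of well-orders. We write $|{\prec}|$ for the order type of ${\prec}\in\mathrm{WO}$. Recall that an analytic set is a Borel image of a Polish space, and that a coanalytic set is the complement of an analytic set. We use five classical facts from [8].

- **(F1)** $\mathrm{WO}$ is coanalytic. Every coanalytic subset of a Polish space equals $\lambda^{-1}(\mathrm{WO})$ for some Borel map $\lambda$ into $\mathrm{LO}$ [8, §27.C].
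- **(F2)** For each countable ordinal $\alpha$, the set $\mathrm{WO}_\alpha=\{{\prec}\in\mathrm{WO}:|{\prec}|\le\alpha\}$ is Borel. Every analytic subset of $\mathrm{WO}$ lies in some $\mathrm{WO}_\alpha$ [8, §§31, 34, 35].
- **(F3)** Countably many analytic sets with empty intersection have Borel supersets with empty intersection (Novikov) [8, Theorem 28.5].
- **(F4)** Analytic sets are measurable for the completion of every Borel probability measure [8, Theorem 21.10].
- **(F5)** For a Polish space $Z$ and a countable ordinal $\xi\ge1$, there is a Borel subset of $X\times Z$, called universal, whose sections over points of $X$ are exactly the subsets of $Z$ of additive Borel class $\boldsymbol\Sigma^0_\xi$ [8, Theorem 22.3].

**Definition 2.4.** A *random well-order* is a measurable map $\Omega\to\mathrm{LO}$ with all its values in $\mathrm{WO}$. The space $(\Omega,\mathcal F)$ has *Property B* if every random well-order takes all its values in some $\mathrm{WO}_\alpha$ with $\alpha$ countable.

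**Lemma 2.3.** *Property B holds if and only if, for every measurable map $\phi$ from $\Omega$ to a Polish space and every coanalytic $D\supseteq\phi(\Omega)$, there is a Borel set $D'$ with $\phi(\Omega)\subseteq D'\subseteq D$.*

**Proof.** Write $D=\lambda^{-1}(\mathrm{WO})$ by (F1). Then $\lambda\circ\phi$ is a random well-order, so under Property B we may take $D'=\lambda^{-1}(\mathrm{WO}_\alpha)$ for a suitable $\alpha$. For the converse, take $D=\mathrm{WO}$ and apply (F2) to $D'$. $\diamond$

### 2.5 When Property CI is equivalent to Property C

**Theorem 2.2.** *For systems with standard Borel action and measurement spaces, the following conditions on $(\Omega,\mathcal F)$ are equivalent.*

*(a) $(\Omega,\mathcal F)$ has Property B.*

*(b) Every system on $(\Omega,\mathcal F)$ with Property CI has Property C.*

*(c) Every system on $(\Omega,\mathcal F)$ with three DMs, finite measurement spaces and Property CI has Property C.*

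**Proof.** Clearly (b) implies (c). If (a) fails, Theorem 3.2(ii) below gives a system as in (c) all of whose representations have length at least $4$. That system does not have Property C, so (c) implies (a). We prove that (a) implies (b). Fix a system with Property CI.

**Step 1.** The $\sigma$-fields $\mathscr J^i$ are countably generated, and each set in a product $\sigma$-field is generated by countably many rectangles. Hence the measurement functions involve only countably many sets of $\mathcal F$. Let $\phi:\Omega\to X$ list their indicators. By the Doob–Dynkin lemma, there are Borel maps $\tilde\eta^i$ on $X\times\mathbb U$ with

$$\eta^i(\omega,\mathbf u)=\tilde\eta^i(\phi(\omega),\mathbf u).$$

For a proper subset $K$ of the DMs and $i\notin K$, the set

$$A_{i,K}=\{(x,u^K):\tilde\eta^i(x,\mathbf v)\ne\tilde\eta^i(x,\mathbf v')\text{ for some extensions }\mathbf v,\mathbf v'\text{ of }u^K\}$$

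is analytic. Therefore

$$D=X\setminus\bigcup_K\operatorname{proj}_X\Big(\bigcap_{i\notin K}A_{i,K}\Big)$$

is coanalytic, the union being over proper subsets $K$. Lemma 2.1(i) gives $\phi(\Omega)\subseteq D$.

**Step 2.** We claim that for every Borel $D'\subseteq D$, the restriction of the system to $\phi^{-1}(D')$ has Property C.

For fixed $K$, the analytic sets $A_{i,K}\cap(D'\times\mathbb U^K)$, $i\notin K$, have empty intersection. By (F3) they have Borel supersets $B_{i,K}$ with empty intersection. Define the Borel map

$$\nu_K(x,u^K)=\min\{i\notin K:(x,u^K)\notin B_{i,K}\}.$$

Put $s_k=\nu_K(\phi(\omega),u^K)$ recursively, with $K=\{s_1,\dots,s_{k-1}\}$. If $\phi(\omega)\in D'$, then DM $s_k$ is ready at $(\omega,u^K)$. Its measurement can thus be computed by giving the DMs outside $K$ their default actions. This proves (3).

**Step 3.** Under Property B, Lemma 2.3 gives a Borel $D'\subseteq D$ with $\phi^{-1}(D')=\Omega$. $\diamond$

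Steps 1 and 2 did not use Property B. They also give the following.

**Theorem 2.3.** *Let $(\Omega,\mathcal F,P)$ be any probability space, and consider a system on it with standard Borel action and measurement spaces and Property CI. There is $\Omega'\in\mathcal F$ with $P(\Omega')=1$ on which the system has Property C.*

**Proof.** Let $\mu=P\circ\phi^{-1}$. By (F4) there are Borel sets $D'\subseteq D\subseteq D''$ with $\mu(D')=\mu(D'')$. Since $D''\supseteq\phi(\Omega)$, both have measure one. Take $\Omega'=\phi^{-1}(D')$. $\diamond$

**Remark 2.2.** Replacing the measurements by constants outside $\Omega'$ gives a causal system with the same policies and the same expected costs. This is the sense of equivalence in [10, Theorem 2.2], which therefore extends to the original Property CI. Statements about expected costs that are proved under Property C can then be applied to deadlock-free systems.

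## 3. The Number of Imaginary Decision Makers

In Sections 3.1–3.3 we fix $N=n+1\ge2$ and number the DMs $0,1,\dots,n$. DM 0 will pose $n$ terminating games. Each game has an owner among the other DMs, and the owners must act in the order of their games. A proposed analysis of a game is easy to verify, so the measurement functions are simple. Finding the owner can be arbitrarily high in the Borel hierarchy.

### 3.1 Coding Borel maps by games

A *tree* is a set $T\subseteq\mathbb N^{<\mathbb N}$ that contains the empty sequence and is closed under initial segments. It is *well-founded* if it has no infinite branch. Let

$$G=\mathbb N^{(\mathbb N^{<\mathbb N})},\qquad W=\{0,1\}^{(\mathbb N^{<\mathbb N})},$$

with the product topologies. By well-founded recursion, a well-founded tree $T$ has exactly one $w\in W$ such that, for all $z\in\mathbb N^{<\mathbb N}$,

$$w(z)=1\iff z\in T\text{ and }w(z^\frown m)=0\text{ for all }m\in\mathbb N.\tag{4}$$

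We call it the *kernel* $\kappa(T)$. When two players alternately move down $T$ and a player with no move loses, the kernel marks the positions at which the player to move loses.

The *owner* $o(w)$ of $w\in W$ is the least $i\in\{1,\dots,n\}$ with $w(\langle i\rangle)=1$, or $n$ if there is none. The map $o$ is continuous.

For ${\prec}\in\mathrm{LO}$ and $g\in G$, let $T(\prec,g)$ be the tree of all $z$ along whose initial segments $g$ is strictly $\prec$-decreasing. It is well-founded whenever ${\prec}\in\mathrm{WO}$. For fixed $z$, the condition $z\in T(\prec,g)$ is clopen in $(\prec,g)$. Consequently

$$V=\{(\prec,g,w):w\text{ satisfies (4) for }T=T(\prec,g)\}$$

is a $G_\delta$ set.

**Lemma 3.1.** *Let $\pi:X\to\{1,\dots,n\}$ be Borel. There are a countable ordinal $\beta$ and a Borel map $w:X\to W$ with $o\circ w=\pi$ such that the following holds. For every ${\prec}\in\mathrm{WO}$ with $|{\prec}|>\beta$, there is a continuous $f:X\to G$ with*

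$$\kappa(T(\prec,f(x)))=w(x)\qquad\text{for all }x\in X.$$

**Proof.** Call $(T_x)_{x\in X}$ a *continuous family* if all $T_x$ are subtrees of one well-founded tree and each set $\{x:z\in T_x\}$ is clopen. Say that the family *codes* the set $\{x:\kappa(T_x)(\varnothing)=1\}$.

A clopen set $B$ is coded by taking $T_x=\{\varnothing\}$ for $x\in B$ and $T_x=\{\varnothing,\langle0\rangle\}$ otherwise. Suppose that $(T^m_x)$ codes $B_m$ for each $m\in\mathbb N$. Then

$$T_x=\{\varnothing\}\cup\{m^\frown z:m\in\mathbb N,\ z\in T^m_x\}\tag{5}$$

is a continuous family with $\kappa(T_x)(\langle m\rangle)=1_{B_m}(x)$. It codes $\bigcap_m(X\setminus B_m)$. The coded sets are therefore closed under complements and countable intersections, and so include all Borel sets.

Apply (5) with $B_m=\pi^{-1}(\{m\})$, and put $w(x)=\kappa(T_x)$. Then $o(w(x))=\pi(x)$. Let $T$ be a well-founded tree containing every $T_x$. By (4) and well-founded induction on $T$, each coordinate of $w$ is Borel.

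Let $\rho$ be the rank function of $T$. It takes countable ordinal values and decreases strictly from parent to child. Put $\beta=\rho(\varnothing)$. If $|{\prec}|>\beta$, there is a strictly increasing map $\theta$ from the ordinals $\le\beta$ into $(\mathbb N,\prec)$. Define

$$f(x)(z)=\begin{cases}\theta(\rho(z)),&z\in T_x,\\ \theta(\beta),&z\notin T_x.\end{cases}$$

The map $f$ is continuous. Along any sequence, $f(x)$ decreases as long as the sequence stays in $T_x$, and fails to decrease when it first leaves $T_x$. Hence $T(\prec,f(x))=T_x$. $\diamond$

### 3.2 A family of deadlock-free systems

We define a system $\mathcal S_N$ with sample space $\mathrm{WO}$, carrying the trace of the Borel $\sigma$-field. Let $\mathbb Y=\{0,1,\dots,N^2-1\}$, and put

$$\mathbb U^0=G^n,\quad\mathbb Y^0=\{0\},\qquad\mathbb U^i=(W\times\mathbb Y)\sqcup\{*\},\quad\mathbb Y^i=\mathbb Y\quad(1\le i\le n),$$

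where $*$ is an isolated point. An action $u^i\ne*$ consists of a proposed kernel $w^i\in W$ and a *signal* $c^i\in\mathbb Y$.

Given $\prec$ and $u^0=(g_1,\dots,g_n)$, put

$$\kappa_k=\kappa(T(\prec,g_k)),\qquad j_k=o(\kappa_k),\qquad k=1,\dots,n.$$

Say that level $k$ is *cleared* if $j_1,\dots,j_k$ are distinct and DM $j_l$ proposes $\kappa_l$ for every $l\le k$. For $i\ge1$, define

$$\eta^i(\prec,\mathbf u)=c^{j_k},\quad\text{where $k$ is the largest cleared level with }i\notin\{j_1,\dots,j_k\}.\tag{6}$$

If there is no such level, put $\eta^i=0$. We write $\mathcal S_N(\prec)$ for the system with a one-point sample space obtained by fixing $\prec$.

**Proposition 3.1.** *The level sets of the functions (6) are finite Boolean combinations of $G_\delta$ subsets of $\mathrm{WO}\times\mathbb U$. The system $\mathcal S_N$ has Property CI.*

**Proof.** Let $i_1,\dots,i_k$ be distinct. Since kernels are unique, level $k$ is cleared with $(j_1,\dots,j_k)=(i_1,\dots,i_k)$ exactly when

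$$u^{i_l}\ne*,\qquad(\prec,g_l,w^{i_l})\in V,\qquad o(w^{i_l})=i_l\qquad(l\le k).$$

This is a $G_\delta$ condition. Finitely many such conditions and the signals determine (6), which proves the first claim.

Given $(\prec,u^0)$, let $m$ be the largest index for which $j_1,\dots,j_m$ are distinct. Order the DMs as $0,j_1,\dots,j_m$, followed by the others. The measurement of DM 0 is constant. Once $(\prec,u^0)$ is fixed, the measurement of DM $j_l$, $l\le m$, depends only on $u^{j_1},\dots,u^{j_{l-1}}$. The remaining measurements depend only on $u^{j_1},\dots,u^{j_m}$. $\diamond$

### 3.3 A lower bound against every Borel class

For $\mathcal S_N(\prec)$ the set $\bar{\mathbb Y}$ is finite and $\bar{\mathbb U}$ is Polish. A representation of $\mathcal S_N(\prec)$ has *class $\xi$* if all level sets of its maps $q_t$ belong to $\boldsymbol\Sigma^0_\xi$.

**Theorem 3.1.** *For every $N\ge2$ and every countable ordinal $\xi\ge1$, there is a countable ordinal $\alpha(N,\xi)$ with the following property. If ${\prec}\in\mathrm{WO}$ and $|{\prec}|>\alpha(N,\xi)$, then every representation of $\mathcal S_N(\prec)$ of class $\xi$ has length at least $\binom N2+1$.*

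**Proof.** Put $L=\binom N2=n(n+1)/2$. Since representations can be lengthened, it suffices to exclude length $L$.

**Step 1: A universal umpire.** Let $\mathbb A$ be the Polish space obtained from $\bar{\mathbb U}$ by replacing the summand $\{0\}\times\mathbb U^0$ with one isolated point $\square$. A *procedure* is a tuple of maps

$$p_t:X\times\mathbb A^{t-1}\to\bar{\mathbb Y},\qquad1\le t\le L,$$

whose level sets belong to $\boldsymbol\Sigma^0_\xi$.

There are Borel maps $Q_t:X\times X\times\mathbb A^{t-1}\to\bar{\mathbb Y}$ such that every procedure equals $(Q_t(e,\cdot))_{t\le L}$ for some $e\in X$. To construct them, identify $X$ with a finite power of itself, writing $e=(e_{t,b})_{t\le L,\,b\in\bar{\mathbb Y}}$, and order $\bar{\mathbb Y}$. For each $t$, take a universal set for $X\times\mathbb A^{t-1}$ from (F5). Let $Q_t(e,h)$ be the first $b$ for which $h$ lies in the section of that set over $e_{t,b}$, or $(0,0)$ if there is none.

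Let $\delta=(\delta^1,\dots,\delta^n)$ be a policy of DMs $1,\dots,n$, viewed as a point of the Polish space $\prod_{i=1}^n(\mathbb U^i)^{\mathbb Y}$. For $x\in X$, define the *run* $R(x,\delta)=(b_1,\dots,b_L)$ by

$$b_t=Q_t(x,x,a_1,\dots,a_{t-1}),\qquad a_t=\begin{cases}\square,&b_t=(0,0),\\(i,\delta^i(y)),&b_t=(i,y),\ i\ge1.\end{cases}$$

The map $R$ is Borel.

**Step 2: The adversary.** We recursively define Borel functions $\pi_k,c_k,w_k,\delta_k$ of $x$, and countable ordinals $\beta_k$ that do not depend on $x$. We omit the argument $x$ and write $R_k=R(x,\delta_k)$. Start with $c_0=0$ and the policy $\delta_0$ that always plays $*$. For $k=1,\dots,n$, proceed as follows.

1. Let $I_k=\{1,\dots,n\}\setminus\{\pi_1,\dots,\pi_{k-1}\}$. For $i\in I_k$, let $\tau_k(i)$ be the first time at which $(i,c_{k-1})$ occurs in $R_{k-1}$, or $\infty$ if it does not occur. Put $t_k=\max_{i\in I_k}\tau_k(i)$, and let $\pi_k$ be the least maximizer.
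2. Let $c_k$ be the least element of $\mathbb Y$ that differs from $c_0,\dots,c_{k-1}$ and from every measurement occurring in $R_{k-1}$. It exists because $n+L<N^2$.
3. The function $\pi_k$ is Borel. Let $w_k$ and $\beta_k$ be given by Lemma 3.1 for $\pi_k$.
4. Obtain $\delta_k$ from $\delta_{k-1}$ by changing one entry:
$$\delta_k^{\pi_k}(c_{k-1})=(w_k,c_k).$$

Put $\alpha(N,\xi)=\max_k\beta_k$. No well-order has been chosen so far.

**Step 3: Counting consultations.** We claim that, for every $x$,

$$R_n\text{ omits at least one of the pairs }(0,0)\text{ and }(\pi_n,c_{n-1}).\tag{7}$$

The policies $\delta_{k-1}$ and $\delta_k$ differ only at $(\pi_k,c_{k-1})$, and this pair first occurs in $R_{k-1}$ at time $t_k$. Hence $R_{k-1}$ and $R_k$ agree at all times $t\le t_k$. In particular they coincide if $t_k=\infty$.

The measurement $c_k$ does not occur in $R_{k-1}$, so it does not occur in $R_k$ at any time $t\le t_k$. Therefore $t_{k+1}\ge t_k$ for $k<n$. It follows that $R_n$ agrees with $R_{k-1}$ at all times $t\le t_k$, for every $k$.

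If $t_n=\infty$, then $R_n=R_{n-1}$ omits $(\pi_n,c_{n-1})$. Otherwise every $t_k$ is finite, and $R_n$ contains all the pairs

$$(i,c_{k-1}),\qquad i\in I_k,\quad1\le k\le n.$$

These are $n+(n-1)+\dots+1=L$ distinct pairs, so they fill the run and $(0,0)$ is omitted. This proves (7).

**Step 4: Diagonalization.** Let $|{\prec}|>\alpha(N,\xi)$. Lemma 3.1 gives a continuous map $f=(f_1,\dots,f_n):X\to G^n$ with

$$\kappa(T(\prec,f_k(x)))=w_k(x)\qquad\text{for all }k\text{ and }x.$$

Suppose that $(q_1,\dots,q_L,d)$ is a representation of $\mathcal S_N(\prec)$ of class $\xi$. Define $\iota_x:\mathbb A\to\bar{\mathbb U}$ by $\iota_x(\square)=(0,f(x))$ and $\iota_x(a)=a$ otherwise. Since $(x,a)\mapsto\iota_x(a)$ is continuous, the maps

$$p_t(x,a_1,\dots,a_{t-1})=q_t(\iota_x(a_1),\dots,\iota_x(a_{t-1}))$$

form a procedure. Choose $e$ with $p_t=Q_t(e,\cdot)$ for all $t$, and evaluate all functions of Step 2 at $x=e$.

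Let $\gamma$ be the policy in which DM 0 plays $f(e)$ and the other DMs follow $\delta_n$. By induction on $t$, the sequence of pairs consulted by the representation under $\gamma$ is $R_n$.

Now consider the profile

$$u^0=f(e),\qquad u^{\pi_k}=(w_k,c_k)\quad(1\le k\le n).$$

At this profile $\kappa_k=w_k$ and $j_k=\pi_k$, so all levels are cleared. By (6), DM $\pi_k$ measures $c_{k-1}$. Thus $\mathbf u$ is the solution of (1) under $\gamma$, and the representation outputs $\mathbf u$.

By (7), there is a DM $i\in\{0,\pi_n\}$ that is never consulted at its measurement $y=\eta^i(\prec,\mathbf u)$. Change $\gamma^i(y)$ to any other action. The representation receives the same answers and still outputs $\mathbf u$, but $\mathbf u$ no longer solves (1). This is a contradiction. $\diamond$

A one-point space has Property B, so each $\mathcal S_N(\prec)$ has Property C and a Borel representation of length $N$. Theorem 3.1 shows that, for $N\ge3$, the Borel class of such representations cannot be bounded in terms of $N$ and the Borel class of the measurement functions.

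### 3.4 An upper bound on every sample space

**Proposition 3.2.** *Let $N\ge2$. Every $N$-DM system with Property CI has a representation of length $\binom{N+1}2$. If $\mathcal F$ is complete for some probability measure, it has one of length $\binom N2+1$.*

**Proof.**

**Step 1.** We prove the first bound for all $N\ge1$. Keep a table of the consulted pairs and their answers, initially empty. At the start of round $m$, let $\gamma_m$ be the policy that agrees with the table and plays the default actions elsewhere. Put

$$\mathbf v_m=M^{\gamma_m}(\omega),\qquad P_m=\{(i,\eta^i(\omega,\mathbf v_m)):1\le i\le N\}.$$

Let $\Delta_m$ be the set of pairs in $P_m$ that are not yet in the table, and consult them in order of $i$. The answers determine whether $\mathbf v_m$ solves (1) for the true policy $\gamma$. If it does, output it. Otherwise start the next round.

The value $\gamma_m^i(y)$ is jointly Borel in the table and $y$. By Lemma 2.1(iii), $\mathbf v_m$ is therefore jointly measurable in $\omega$ and the table. All the rules above are thus measurable.

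**Step 2.** Suppose round $m$ is reached, and let $j<m$. The policies $\gamma_m$ and $\gamma$ agree on $P_j$, and $\mathbf v_j$ was rejected. Hence $\mathbf v_j$ is not a solution for $\gamma_m$, and $\mathbf v_j\ne\mathbf v_m$. Lemma 2.1(ii) gives a pair $(i,y)\in P_j\cap P_m$ with

$$\gamma_j^i(y)=v_j^i\ne v_m^i=\gamma_m^i(y).$$

This pair cannot have been in the table at the start of round $j$, so it belongs to $\Delta_j$.

The set $P_m$ therefore meets each of the disjoint sets $\Delta_1,\dots,\Delta_{m-1}$, and $|\Delta_m|\le N-m+1$. If round $N+1$ is reached, then $P_{N+1}$ is already in the table and $\mathbf v_{N+1}$ is accepted. At most $N+(N-1)+\dots+1=\binom{N+1}2$ pairs are consulted. Unused imaginary DMs consult a fixed pair.

**Step 3.** Suppose $\mathcal F$ is complete. In the notation of the proof of Theorem 2.2, DM $i$ fails to be ready at the start exactly on $\phi^{-1}(A_{i,\varnothing})$. This set belongs to $\mathcal F$ by (F4). So the event $\Omega_i$ that $i$ is the least ready DM is measurable.

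On $\Omega_i$, first consult DM $i$ at its measurement. By Lemma 2.1(i), the other $N-1$ DMs form a system with Property CI on the sample space $\Omega_i\times\mathbb U^i$. Steps 1 and 2 represent it with $\binom N2$ imaginary DMs. $\diamond$

**Remark 3.1.** For $N=2$, the measurable choice of the first DM in Step 3 gives (3). Thus CI implies C for two DMs on every complete probability space. Such a space can lack Property B (Proposition 4.1), so three DMs cannot be replaced by two in Theorem 2.2(c).

### 3.5 The dichotomy

**Theorem 3.2.** *Let $N\ge2$, and consider systems with standard Borel action and measurement spaces on $(\Omega,\mathcal F)$.*

*(i) If Property B holds, then $\ell_\Omega(N)=N$.*

*(ii) If Property B fails, then*
$$\binom N2+1\le\ell_\Omega(N)\le\binom{N+1}2,$$
*and the lower bound is witnessed by a system with finite measurement spaces.*

*(iii) If Property B fails and $\mathcal F$ is complete for some probability measure, then $\ell_\Omega(N)=\binom N2+1$.*

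*(iv) If $(\Omega,\mathcal F)$ is the product of a space without Property B and the Borel interval $[0,1]$, then $\ell_\Omega(N)=\binom{N+1}2$.*

**Proof.** Part (i) follows from the implication (a)$\Rightarrow$(b) of Theorem 2.2. The upper bounds in (ii)–(iv) are Proposition 3.2.

For the lower bound in (ii) and (iii), let $\omega\mapsto{\prec_\omega}$ be a random well-order with unbounded order types. By Proposition 3.1, the functions $\eta^i(\prec_\omega,\mathbf u)$ define a system on $(\Omega,\mathcal F)$ with Property CI. Take any representation of it.

For a Polish space $Z$, consider the sets $E\subseteq\Omega\times Z$ whose sections $E_\omega$ all belong to one class $\boldsymbol\Sigma^0_\xi$, with $\xi$ countable and depending on $E$. These sets form a $\sigma$-field, because a countable set of countable ordinals has a countable upper bound. This $\sigma$-field contains the measurable rectangles, and hence all of $\mathcal F\otimes\mathcal B(Z)$.

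Apply this to the finitely many level sets of the maps $q_t$. We obtain one $\xi$ such that, for every $\omega$, the section of the representation at $\omega$ is a representation of $\mathcal S_N(\prec_\omega)$ of class $\xi$. Choose $\omega$ with $|{\prec_\omega}|>\alpha(N,\xi)$. Theorem 3.1 shows that the length is at least $\binom N2+1$.

For (iv), write $\Omega=\Omega_0\times[0,1]$, where $\Omega_0$ lacks Property B. Take the system just constructed on $\Omega_0$, with $N+1$ DMs. The action space $G^N$ of DM 0 is Borel isomorphic to $[0,1]$. Regarding $u^0$ as part of the sample point gives an $N$-DM system on $\Omega$ with Property CI. A representation of it of length $L$ gives a representation of the original system of length $L+1$, by consulting DM 0 first. Hence $L+1\ge\binom{N+1}2+1$. $\diamond$

## 4. Examples

**Proposition 4.1.**

*(i) Analytic subsets of Polish spaces have Property B. So do arbitrary products of standard Borel spaces with the product $\sigma$-field.*

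*(ii) A coanalytic subset of a Polish space has Property B if and only if it is Borel.*

*(iii) If $\mathcal F$ contains all subsets of some uncountable set, then Property B fails. This applies to every complete probability space with an uncountable null set.*

*Here subsets of Polish spaces carry the trace of the Borel $\sigma$-field.*

**Proof.** (i) On an analytic set, a random well-order has analytic range, so (F2) applies. On a product, it depends on countably many coordinates, and again has analytic range.

(ii) If Property B holds, apply Lemma 2.3 to the inclusion map with $D=\Omega$. The converse follows from (i).

(iii) Choose distinct points of the uncountable set, one for each countable ordinal $\alpha$. To the point for $\alpha$, assign a well-order of type at least $\alpha$. Assign the usual order of $\mathbb N$ to all other points of $\Omega$. This map is measurable and unbounded. $\diamond$

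**Example 4.1.** Let $\mathcal B$ and $\mathcal L$ be the Borel and Lebesgue $\sigma$-fields of $[0,1]$. Theorem 3.2 and Proposition 4.1 give exact values for three increasing $\sigma$-fields on the unit square. Here $N\ge2$.

| $\sigma$-field on $[0,1]^2$ | $\ell_\Omega(N)$ | CI implies C for all $N$-DM systems |
|---|---|---|
| $\mathcal B\otimes\mathcal B$ | $N$ | for every $N$ |
| $\mathcal L\otimes\mathcal B$ | $\binom{N+1}2$ | for no $N$ |
| Lebesgue $\sigma$-field of the square | $\binom N2+1$ | only for $N=2$ |

Completing a probability space can therefore destroy the equivalence. A larger $\sigma$-field admits more umpires, but it also admits more measurement functions.

**Example 4.2.** Give each of the following path spaces the $\sigma$-field generated by the evaluations. Property CI implies Property C on $C[0,1]$ and on $\mathbb R^{[0,1]}$. The implication fails for three DMs on the space of everywhere differentiable paths, which is coanalytic and not Borel in $C[0,1]$ by Mazurkiewicz's theorem [8, Theorem 33.9]. It also fails for three DMs on $C[0,1]$ once the $\sigma$-field is completed under Wiener measure.

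The last two examples leave the model of Section 2.1. They show that neither standard Borel hypothesis can be dropped from Theorem 2.3.

**Example 4.3** (One coanalytic action space). In $\mathcal S_N$, let DM 0 choose $\prec$ as well as $(g_1,\dots,g_n)$. The sample space is now a single point, and CI still holds. A representation of this system gives one of $\mathcal S_N$ of the same length, by inserting the sample point $\prec$ into every answer of DM 0. The proof of Theorem 3.2(ii), applied to the identity map of $\mathrm{WO}$, shows that this length is at least $\binom N2+1$. Lemma 2.2 does not use the assumption on the action spaces, so Property C fails for $N\ge3$.

**Example 4.4** (Arbitrary information fields). Take two DMs with binary actions on $([0,1],\mathcal B)$, and a set $Z\subseteq[0,1]$ that is not Lebesgue measurable. Let $\mathscr J^1$ be generated by the sets $\{\omega=z,\ u^2=1\}$ with $z\in Z$. Let $\mathscr J^2$ be generated by the sets $\{\omega=z,\ u^1=1\}$ with $z\notin Z$. Property CI holds, and the only valid order is $(2,1)$ on $Z$ and $(1,2)$ elsewhere. Hence Property C holds on no set of full Lebesgue measure.

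## 5. Conclusion

For standard Borel action and measurement spaces, deadlock-freeness implies causality for all systems exactly when the sample space has Property B. Without that property, $N$ imaginary DMs no longer suffice for an exact sequential representation when $N\ge3$. The worst case then requires between $\binom N2+1$ and $\binom{N+1}2$ of them, and neither bound can be improved in general. With a fixed prior, causality is recovered outside a null set. Even with no randomness, however, the umpire that it provides may have to be of arbitrarily high Borel class.
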